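# A Short Proof of the Location Trace Privacy Bound for Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A noisy location trace reveals a sensitive location both through the point released at that time and through every point correlated with it. Meehan and Chaudhuri (2021) bound the resulting Rényi privacy loss under Gaussian process priors. We give a short, self-contained proof of their theorem, including its tightness for basic secrets. The integrand of the Rényi divergence between two hypotheses on the secret is a constant times the likelihood of a third hypothesis, and that constant determines the loss. The proof never splits the divergence and uses nothing about it beyond its definition. It also gives the exact loss for correlated noise to which the original argument does not apply.

## 1 Introduction

People move continuously, so where someone was a minute ago says a great deal about where they are now. A user who perturbs a trace before uploading it must therefore ask what the whole release says about each sensitive moment. Meehan and Chaudhuri (2021), hereafter MC, formalize this question as Conditional Inferential Privacy (CIP). Their main result, Theorem 3.4, bounds the CIP loss of Gaussian noise under a Gaussian process (GP) prior. Their mechanisms are designed to make this bound small.

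This work concerns how little is needed to prove the bound. Consider two routes.

**Approach A: split the release.** This is the route of MC. They first prove a decomposition lemma (their Lemma 3.2) from conditional independence and the additivity of Rényi divergence. It gives one divergence for each secret coordinate and another for the rest of the trace. They then insert the Gaussian conditioning formulas, quote the closed form of the Gaussian Rényi divergence for each term, simplify the difference of conditional means, and recombine. An eigenvalue estimate finishes the proof.

**Approach B: extrapolate the secret.** This is our route. Keep the release whole and move the hypothesized secret along the line through two hypotheses, placed at $t=0$ and $t=1$. The log-likelihood $\log p_t(z)$ is a parabola in $t$ whose leading coefficient does not depend on $z$. Hence the Rényi integrand $p_1^\lambda p_0^{1-\lambda}$ is a constant multiple of $p_\lambda$, which integrates to one. The same eigenvalue estimate finishes the proof.

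**Contributions:**

- We prove MC's theorem at full strength: for every order $\lambda>1$, every mean function, and both basic and compound secrets, with the same constant and the same tightness. The proof has no auxiliary lemma, uses no additivity, and computes no conditional mean. It quotes neither the conditioning formulas nor the Gaussian divergence formula.
- We show that the structure MC impose on the noise matters only in the last step. Omitting that step gives the exact loss without this structure, and shows that their bound can fail without it.

The original proof is already elementary, and our ingredients are classical (see Section 4). The gain is an argument with fewer steps and fewer prerequisites that covers more mechanisms.

## 2 Preliminaries and Problem Setting

A trace is a random vector $X\in\mathbb R^n$ listing the coordinates of a user's locations. The user releases $Z=X+G$, where $G\sim\mathcal N(0,\Sigma^{(g)})$ is independent of $X$. The subscript $s$ selects the sensitive coordinates, which we list first, and $u$ selects the others.

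### 2.1 Basic and Compound Secrets

The secret $X_s$ consists of the locations at $S$ distinct times. It is *basic* if $S=1$ and *compound* otherwise. A hypothesis $x=(x_1,\dots,x_S)$ names a location for each of these times. Given a radius $r>0$, the pairs of hypotheses to be protected are
$$
\mathcal S_{\rm pairs}=\{(x,x') : \|x_k-x_k'\|_2\le r\ \text{ for } k=1,\dots,S\}.
$$

### 2.2 Gaussian Priors and Mechanisms

A *GP conditional prior class* $\Theta$ consists of the laws $\mathcal N(\mu,\Sigma)$ for one fixed $\Sigma$ and all $\mu\in\mathbb R^n$. Write
$$
A=\Sigma_{us}\Sigma_{ss}^{-1},\qquad \Sigma_{u|s}=\Sigma_{uu}-A\Sigma_{su},\qquad
\Sigma_{\rm eff}=A^\top\big(\Sigma_{u|s}+\Sigma^{(g)}_{uu}\big)^{-1}A .
$$
As in MC's statement, the two inverses here must exist. The matrices $\Sigma$ and $\Sigma^{(g)}$ may be singular.

MC's mechanisms give each secret coordinate its own independent noise:
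$$
\Sigma^{(g)}=\begin{bmatrix}\sigma_s^2I&0\\0&\Sigma^{(g)}_{uu}\end{bmatrix},\qquad \sigma_s^2>0. \tag{N}
$$
Their theorem statement mentions only the diagonal of $\Sigma^{(g)}_{ss}$. However, their proof uses all of (N) through Lemma 3.2, and their Appendix 7.3.1 states it explicitly. Our Appendix 5.2 shows that the condition on the diagonal alone would not suffice.

We use only the first facts about Gaussian vectors:

- Linear images of a Gaussian vector are Gaussian.
- Uncorrelated, jointly Gaussian vectors are independent.
- For $C\succ0$, the density of $\mathcal N(m,C)$ is proportional to $\exp\big(-\tfrac12(w-m)^\top C^{-1}(w-m)\big)$.

### 2.3 Rényi Divergence

For positive densities $p,p'$ and $\lambda>1$,
$$
D_\lambda(p\,\|\,p')=\frac1{\lambda-1}\log\int p(z)^\lambda\,p'(z)^{1-\lambda}\,dz .
$$

## 3 Conditional Inferential Privacy

Let $P(\cdot\mid x)$ be the density of $Z$ given $X_s=x$, in its usual version that is continuous in $x$.

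**Definition 3.1** *Conditional Inferential Privacy (MC).* A mechanism satisfies $(\varepsilon,\lambda)$-CIP$(\mathcal S_{\rm pairs},r,\Theta)$ if
$$
D_\lambda\big(P(\cdot\mid x)\,\|\,P(\cdot\mid x')\big)\le\varepsilon
$$
for every prior in $\Theta$ and every $(x,x')\in\mathcal S_{\rm pairs}$.

### 3.1 The Bound for Gaussian Process Priors

**Theorem 3.1** *CIP loss bound (MC, Theorem 3.4).* Let $\Theta$ be a GP conditional prior class, let the noise satisfy (N), and let $\alpha^*$ be the largest eigenvalue of $\Sigma_{\rm eff}$. For every $\lambda>1$, the mechanism $Z=X+G$ satisfies $(\varepsilon,\lambda)$-CIP$(\mathcal S_{\rm pairs},r,\Theta)$ with
$$
\varepsilon=\frac\lambda2\,Sr^2\Big(\frac1{\sigma_s^2}+\alpha^*\Big).
$$
For a basic secret, no smaller $\varepsilon$ is valid.

The proof, in Appendix 5.1, is organized around two matrices:
$$
H=\begin{bmatrix}I\\A\end{bmatrix},\qquad
C=\Sigma^{(g)}+\begin{bmatrix}0&0\\0&\Sigma_{u|s}\end{bmatrix}.
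$$
Moving the secret by $\Delta$ shifts the release by $H\Delta$, and $C$ is the covariance of the randomness that hides this shift. MC's direct loss $1/\sigma_s^2$ and inferential loss $\alpha^*$ come from the two blocks of $H$.

### 3.2 Properties

**Correlated noise:** Because the proof keeps the release whole, it does not need $Z_s$ and $Z_u$ to be conditionally independent.

**Corollary 3.1.1** *Exact loss for correlated noise.* Let $\Sigma^{(g)}$ be any noise covariance for which $C\succ0$. For every prior in $\Theta$ and all $x,x'$,
$$
D_\lambda\big(P(\cdot\mid x)\,\|\,P(\cdot\mid x')\big)=\frac\lambda2\,(x-x')^\top H^\top C^{-1}H\,(x-x').
$$
This loss does not increase when $\Sigma^{(g)}$ is replaced by any $\tilde\Sigma^{(g)}\succeq\Sigma^{(g)}$.

The last statement is what MC's Multiple Secrets algorithm needs. That algorithm selects a covariance dominating several single-secret covariances, and its constraints do not enforce (N). The corollary confirms that its output keeps each single-secret guarantee.

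**Composition:** Suppose a second trace, jointly Gaussian with the first, is released with independent Gaussian noise. Appending its coordinates to $u$ preserves (N). Theorem 3.1 applied to the combined trace is then MC's composition bound (their Corollary 3.4.1).

## 4 Discussion

**Related Work.** CIP combines Pufferfish privacy (Kifer and Machanavajjhala, 2014) with Rényi differential privacy (Mironov, 2017). Theorem 3.1 and the closing eigenvalue estimate are due to MC. Their earlier version (Meehan and Chaudhuri, 2019) treats isotropic noise, also by Approach A. We know of no other published proof of the theorem.

Both devices in our proof are borrowed. Subtracting a linear regression to leave an independent residual is the textbook route to Gaussian conditioning (Anderson, 2003, Chapter 2). The extrapolation identity is the Gaussian case of the fact that weighted geometric means of densities in an exponential family stay in the family up to normalization (Nielsen and Nock, 2011). It also underlies the completion of the square in analyses of the Gaussian mechanism (Bun and Steinke, 2016; Mironov, 2017). Our contribution is to apply these devices once, to the entire release.

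Among later works, Pierquin et al. (2024) analyze general additive mechanisms for Rényi Pufferfish privacy using Wasserstein distances and shift reduction. Yang et al. (2026) obtain the exact loss for scalar Gaussian priors, allowing unequal variances, by evaluating the Rényi integral. Do and Alabi (2026) express the exact differential privacy loss of correlated Gaussian noise as a quadratic form, quoting the closed form of the divergence.

**Conclusion.** The CIP bound for GP priors holds because the log-likelihood is quadratic in the secret, with a curvature that does not depend on the release. The exact loss, the bound, and its tightness all follow from that curvature.

## 5 Appendix

### 5.1 Proof of Results

#### 5.1.1 Proof of Theorem 3.1

**Theorem 3.1** *Under (N), the CIP loss is at most $\frac\lambda2Sr^2(\sigma_s^{-2}+\alpha^*)$, and this value is attained when $S=1$.*

*Proof.* Fix a prior in $\Theta$ and a pair $(x,x')\in\mathcal S_{\rm pairs}$, and put $\Delta=x-x'$.

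*Step 1: subtract the secret.* Let $W=Z-HX_s$. Then $(W,X_s)$ is jointly Gaussian, and
$$
\operatorname{Cov}(W,X_s)=\begin{bmatrix}\Sigma_{ss}\\ \Sigma_{us}\end{bmatrix}-H\Sigma_{ss}=0 .
$$
So $W$ is independent of $X_s$, and its covariance is $\Sigma+\Sigma^{(g)}-H\Sigma_{ss}H^\top=C\succ0$. Writing $\varphi$ for the Gaussian density of $W$, we have $P(z\mid y)=\varphi(z-Hy)$ for every hypothesis $y$.

*Step 2: extrapolate.* For $t\in\mathbb R$, let $p_t(z)=\varphi(z-Hx'-tH\Delta)$, the density of the release under the hypothesis $x'+t\Delta$. Since $\log\varphi$ is quadratic, there are functions $a,b$ such that
$$
\log p_t(z)=a(z)+b(z)\,t-\tfrac q2\,t^2,\qquad\text{where } q=(H\Delta)^\top C^{-1}(H\Delta).
$$
The terms in $a$ and $b$ cancel from $\lambda\log p_1+(1-\lambda)\log p_0-\log p_\lambda$, which leaves
$$
p_1^\lambda\,p_0^{1-\lambda}=e^{\lambda(\lambda-1)q/2}\,p_\lambda .
$$
The density $p_\lambda$ integrates to one, so $D_\lambda(p_1\|p_0)=\lambda q/2$.

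*Step 3: bound $q$.* We have
$$
q=\frac{\|\Delta\|_2^2}{\sigma_s^2}+\Delta^\top\Sigma_{\rm eff}\,\Delta
\;\le\;\Big(\frac1{\sigma_s^2}+\alpha^*\Big)\|\Delta\|_2^2
\;\le\;\Big(\frac1{\sigma_s^2}+\alpha^*\Big)Sr^2 .
$$
The equality holds because (N) makes $C$ block diagonal, with blocks $\sigma_s^2I$ and $\Sigma_{u|s}+\Sigma^{(g)}_{uu}$. The first inequality holds because $\alpha^*$ is the largest eigenvalue of the symmetric matrix $\Sigma_{\rm eff}$. The second holds because $\Delta$ has $S$ blocks, each of norm at most $r$.

If $S=1$, we may take $\Delta$ to be an eigenvector for $\alpha^*$ of norm $r$, and both inequalities become equalities. ∎

#### 5.1.2 Proof of Corollary 3.1.1

*Proof.* Steps 1 and 2 apply to all $x,x'$ and require only $C\succ0$ of the noise covariance, so they give the formula. If $\tilde\Sigma^{(g)}\succeq\Sigma^{(g)}$, the corresponding matrices satisfy $\tilde C\succeq C\succ0$. Hence $\tilde C^{-1}\preceq C^{-1}$, and the loss does not increase. ∎

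### 5.2 Discussion of the Noise Condition

Neither independence requirement in (N) can be dropped from Theorem 3.1. Take $\Sigma=I$, $S=1$ and $\sigma_s^2=1$. Then $A=0$ and $\alpha^*=0$, so the bound would be $\lambda r^2/2$. By Corollary 3.1.1, the true worst-case loss is $\lambda r^2/2$ times the largest eigenvalue of $H^\top C^{-1}H$. Let
$$
R=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix},\qquad 0<\rho<1 .
$$

**Noise correlated between the secret and the remainder.** Take two one-dimensional locations, the first of them secret, and $\Sigma^{(g)}=R$. Then $C=R+\operatorname{diag}(0,1)$, and $H^\top C^{-1}H=2/(2-\rho^2)>1$.

**Noise correlated within the secret.** Take two planar locations, the first of them secret, and $\Sigma^{(g)}=\operatorname{diag}(R,I)$. Then $H^\top C^{-1}H=R^{-1}$, whose largest eigenvalue is $1/(1-\rho)>1$.

In both examples every diagonal entry of $\Sigma^{(g)}_{ss}$ equals $\sigma_s^2$, yet the loss exceeds the bound.
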